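# Sequential Federated Learning on Ill-Conditioned Data Needs Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees of sequential federated learning (SFL) and parallel federated learning (PFL) degrade polynomially with the condition number $\kappa$. We show that better local solvers and better compression cannot make this dependence polylogarithmic, even on homogeneous data. Consider noiseless linear regression in $\mathbb R^d$ with Gaussian features and $\kappa\le d^{40}$, where each client visit uses at most $cd/\log d$ fresh samples. Every protocol that reaches constant relative error must communicate $\Omega(d^2)$ bits. Up to a logarithm, this is the cost of sending the raw data. Consequently, any sequential or streaming algorithm with $S\le cd^2$ bits of state needs $\Omega(d^3/(S\log d))$ samples, although $2d$ samples suffice with $\tilde{\mathcal O}(d^2)$ bits. This proves a form of the memory–sample conjecture of Sharan, Sidford and Valiant for ill-conditioned regression.

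## 1 Introduction

In federated learning (FL), clients train a common model without pooling their data. In PFL they work simultaneously and report to a server (McMahan et al., 2017). In SFL they work in turn and hand the model on (Chang et al., 2018).

Li and Lyu (2023) proved convergence guarantees for SFL with SGD as the local solver, and found that its heterogeneity terms are smaller than those of PFL. Li and Lyu (2025) added lower bounds for that algorithm. In the strongly convex case, the guarantees for both methods require a number of rounds proportional to $\kappa$, even without heterogeneity. Momentum reduces such dependence to $\sqrt\kappa$ (Jain et al., 2018). A centralized least-squares solver needs only $\mathcal O(d)$ samples, whatever $\kappa$ is. This paper asks whether *any* method that passes model-sized messages can come close to it.

**Setup.** Every client draws samples $(\mathbf a,b)$ with $\mathbf a\sim\mathcal N(0,\Sigma)$ and $b=\langle\mathbf a,\mathbf x^*\rangle$. Both $\Sigma$ and $\mathbf x^*\in\mathbb R^d$ are unknown. The goal is to minimize
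$$F(\mathbf x)=\tfrac12\,\mathbb E\,(\langle\mathbf a,\mathbf x\rangle-b)^2 ,$$
whose condition number $\kappa$ is that of $\Sigma$.

**Update rule of SFL.** In each of $R$ rounds, $M$ clients are visited in turn. A client receives a state of $S$ bits, draws $K$ fresh samples, and passes on a new state of $S$ bits. The new state may be any randomized function of the time, the old state and the samples. The output is a function of the last state. The total number of samples is $N=MKR$. When $K=1$, this is the usual model of a streaming algorithm with $S$ bits of memory.

**Update rule of PFL.** In each round, every client receives a broadcast from the server, draws $K$ fresh samples, and uploads a message. The server has unlimited memory and computes the output.

With finite-precision messages, these rules include the two algorithms of Li and Lyu (2023). They also include exact local solvers, momentum, sketching and low-rank preconditioning.

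## 2 Contributions

**Brief literature review.** Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) proved unconditional bit lower bounds for distributed optimization. These are nearly linear in $d$ per machine and do not grow with $\kappa$. Arjevani and Shamir (2015) proved a $\sqrt\kappa$ round lower bound under a span assumption, and an $\Omega(d^2)$ bound for one round. They note that their constructions do not cover randomly partitioned data. Vempala et al. (2020) and Ghadiri et al. (2024) bound the bit complexity of regression on worst-case data.

The closest work concerns memory. Following Raz (2016) on parities, Sharan, Sidford and Valiant (2019) showed that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples for isotropic regression to accuracy $\epsilon$, with exponentially small label noise. They conjectured that ill-conditioned Gaussian features force $d\cdot\mathrm{poly}(\kappa)$ samples. Dagan et al. (2019) proved quadratic memory bounds for streams of about $d$ equations. Marsden et al. (2022) proved polynomial memory–query tradeoffs for nonsmooth convex optimization. We know of no earlier polynomial gap in sample complexity for dense regression on an i.i.d. Gaussian stream.

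Lower bounds on matrix–vector queries for linear systems are due to Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026). Our last step adapts the smallest-singular-value argument of Braverman et al. The overall plan follows query-to-communication lifting, especially the density-restoring partitions of Göös et al. (2016, 2017). Lemma 3 uses the Fourier energy method from the theory of projections (Kaufman, 1968).

**Challenges.** Two features separate this problem from the earlier ones.

- *No independent inputs (vs. worst-case allocation).* Every client samples from the same unknown $\Sigma$. The hard matrix cannot be divided among players, so the usual rectangle arguments do not apply to it.
- *Real-valued data (vs. parities).* Small-memory algorithms such as SGD do learn from the stream. A message can also conceal information under a key that only a later batch of samples reveals.

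**Contributions.**

- We prove an $\Omega(d^2)$ bit lower bound for all protocols with fresh local samples (Theorem 1). It is tight up to a factor of $\log d$.
- We deduce the tradeoff $S\cdot N=\Omega(d^3/\log d)$ for SFL and streaming (Corollary 1).
- We show that a Gaussian mask reduces arbitrary messages about real-valued samples to a few matrix–vector queries (Lemma 5). The main new tool is a covering lemma for Gaussian space (Lemma 1).

## 3 Lower bound theory

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a subspace $U$, the projections onto $U$ and its complement are $P_U$ and $P_U^\perp$. The standard Gaussian measure is $\gamma$, and TV is total variation distance. Logarithms are natural, and hidden constants are absolute.

### 3.1 Assumptions

**Assumption 1.** The instance satisfies $d^{-40}I\preceq\Sigma\preceq I$ and $\frac12\le\|\mathbf x^*\|\le d$.

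**Assumption 2.** The protocol is a sequence of visits. In each visit, a client sees all earlier messages and $K$ fresh samples, and posts a nonempty binary string. The stopping time and the output $\hat{\mathbf x}$ depend on the samples only through the messages. The messages have total length at most $C$. Computation and randomness are unlimited.

Assumption 2 covers SFL, PFL and their hybrids. In PFL it charges only the uplink. Anything a client keeps between visits must be charged as a message.

All local objectives equal $F$, so the heterogeneity parameters of Li and Lyu (2023) vanish. Our lower bound therefore also holds for every larger class that allows heterogeneity. As usual for least squares, the gradient noise is bounded only on bounded sets. Here it is zero at $\mathbf x^*$.

### 3.2 Lower bound analysis of SFL

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. For every protocol satisfying Assumption 2 with $K\le cd/\log d$ and $C\le cd^2$, some instance satisfying Assumption 1 has*
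$$\Pr\big[\|\hat{\mathbf x}-\mathbf x^*\|>\tfrac14\|\mathbf x^*\|\big]>\tfrac1{10}.$$

The proof is in Appendix B. The idea is to hide a random matrix $B$ at a small scale in $\Sigma$, behind a random mask $A$. To learn a product $Bv$, a client needs $Av$ to high precision. To carry a combination of samples forward, it must also carry the same combination of their masking features. Either operation costs about $d\log d$ bits. We show that these are the only ways to access $B$, and that $\Omega(d/\log d)$ of them are needed.

**Corollary 1.** *Let $K\le cd/\log d$ and $S\le cd^2/2$. Suppose an SFL algorithm with $S$ bits of state achieves $\|\hat{\mathbf x}-\mathbf x^*\|\le\frac14\|\mathbf x^*\|$ with probability at least $9/10$ on every instance satisfying Assumption 1. Then*
$$N=MKR=\Omega\!\left(\frac{d^3}{S\log d}\right).$$

A model-sized state, $S=\mathcal O(d\log d)$, thus requires $\tilde\Omega(d^2)$ samples. More generally, $S=d^{2-\delta}$ requires $\tilde\Omega(d\,\kappa^{\delta/40})$ samples at $\kappa=d^{40}$. This is the behavior that Sharan et al. conjectured. We obtain it only for a large polynomial $\kappa$, and with an exponent that depends on $\delta$.

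### 3.3 PFL vs. SFL on ill-conditioned data

**Table 1.** State size and sample complexity of sequential methods under Assumption 1.

| Method | State | Samples |
|---|---|---|
| Accelerated SGD (Jain et al., 2018) | $\mathcal O(d)$ numbers | $\tilde{\mathcal O}(d\sqrt\kappa)$ |
| Passing the raw data | $\mathcal O(d^2\log d)$ bits | $2d$ |
| Projections, if $\Sigma$ is known | $\mathcal O(d\log d)$ bits | $\mathcal O(d\log d)$ |
| Any method (Corollary 1) | $S\le cd^2/2$ bits | $\Omega(d^3/(S\log d))$ |

The second row rounds $2d$ samples to $\mathcal O(\log d)$ bits per entry and solves the resulting least-squares problem. This works because the design matrix is polynomially conditioned with high probability. Posting these samples costs $\mathcal O(d^2\log d)$ bits. By Theorem 1, neither SFL nor PFL improves on this by more than a logarithmic factor in the worst case.

The third row is the block Kaczmarz method in whitened coordinates. Each visit multiplies the expected squared error by $1-K/d$. With $K\asymp d/\log d$, it uses $\tilde{\mathcal O}(d)$ bits in total. The obstacle is therefore the unknown preconditioner. The restriction on $K$ is also nearly necessary, since a client with $d$ samples can solve the problem alone.

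## 4 Conclusion

We have shown that ill-conditioning alone can force federated learning to communicate almost as many bits as the raw data contain. For sequential training, this yields a polynomial tradeoff between the size of the state and the number of samples. The result is asymptotic, and we have not optimized its constants.

Three questions remain open:

1. What happens for condition numbers much smaller than $d^{40}$?
2. Does the bound persist when clients revisit a fixed private dataset?
3. Is the tradeoff in Corollary 1 tight?

# Appendix

## A Preliminaries

All sets and maps are Borel, and $n$ is sufficiently large.

### A.1 Basic facts

**(F1)** For a standard Gaussian $Z$, we have $\mathrm{TV}(Z,Z+\Delta)\le\|\Delta\|$. If $Z$ has at most $n^2$ entries, then $\Pr[\|Z\|>3n]\le e^{-2n^2}$.

**(F2)** A ball of radius $r$ in $\mathbb R^n$ has volume at most $(2\pi er^2/n)^{n/2}$. Hence a standard Gaussian of dimension at least $n/2$ lies in a given unit ball with probability at most $n^{-n/5}$.

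**(F3)** (Hypercontractivity; Nelson, 1973.) If $Z,Z'$ are $\varrho$-correlated standard Gaussian vectors, then $\Pr[Z\in\mathcal A,\,Z'\in\mathcal A]\le\gamma(\mathcal A)^{2/(1+|\varrho|)}$.

**(F4)** (Edelman, 1988.) For an $m\times m$ standard Gaussian matrix, $\Pr[\sqrt m\,\sigma_{\min}\le t]\to1-e^{-t-t^2/2}$ as $m\to\infty$.

**(F5)** For a $(p-1)\times p$ standard Gaussian matrix $B$, the eigenvalues of $BB^\top$ have density proportional to $e^{-\sum_i\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$. Translating them gives $\Pr[\lambda_{\min}(BB^\top)\ge x]=e^{-(p-1)x/2}$.

### A.2 Technical lemmas

The first lemma says that a rare set of Gaussian matrices can usually be reached by combining a few random columns.

**Lemma 1 (Covering).** *There is an absolute constant $C_0\ge1$ with the following property. For all $k$ and $n_0$, there is a family $\mathcal M\subset\mathbb R^{n_0\times k}$ with $|\mathcal M|\le2^{8n_0}$ such that, whenever $\mathcal A\subset\mathbb R^{n\times k}$ has $\gamma(\mathcal A)\ge e^{-\ell}$ and $n_0\ge C_0(\ell+k)$, a standard Gaussian $J\in\mathbb R^{n\times n_0}$ satisfies*
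$$\Pr[JO\in\mathcal A\text{ for some }O\in\mathcal M]\ge\tfrac12 .$$

*Proof.* Consider an infinite stream of independent standard Gaussian vectors. A *formula* is either one stream vector or an expression $m^{-1/2}\sum_{j=1}^m\pm F_j$, where $m\ge2$ and the $F_j$ are formulas on successive disjoint parts of the stream.

Take $k$ successive formulas within the first $n_0$ vectors. They are specified by the set of vectors used, an ordered forest with at most $2n_0$ nodes, and one sign per node. This gives at most $2^{8n_0}$ coefficient matrices, which form $\mathcal M$.

*Step 1: choosing columns one at a time.* Let $\mathcal B\subset(\mathbb R^n)^m$ have measure at least $e^{-\ell'}$, and let $0<\alpha\le1$. Let $v_j$ be the measure of the section of $\mathcal B$ after $j$ columns have been chosen. For a Gaussian $j$-th column, the ratio $Q=v_j/v_{j-1}$ has mean 1. Some integer $i\ge0$ therefore satisfies
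$$\Pr[Q\ge e^{i-\alpha}]\ge\tfrac{\alpha}{10}e^{-2i}.\tag{1}$$
Otherwise $\mathbb EQ\le e^{-\alpha}+\frac\alpha{10}\sum_{i\ge0}e^{1-i}<1$.

Let $i_j$ be the least such $i$, and choose column $j$ anywhere in the event in (1). Then $v_m>0$, so the chosen columns form a point of $\mathcal B$. Since $v_m\le1$,
$$\textstyle\sum_j i_j\le\ell'+\alpha m.\tag{2}$$

*Step 2: one column.* Put $C_1=82e^{30}$. We claim that for $t\ge1$ and $\mathcal C\subset\mathbb R^n$ with $\gamma(\mathcal C)\ge e^{-t}$, we can build a formula with value in $\mathcal C$ by reading at most $C_1t$ vectors in expectation.

For $t\le30$, read until a vector lands in $\mathcal C$. For $t>30$, assume the claim for parameters at most $t/2$, and let $m=\lceil40t\rceil$. For independent Gaussians $z_1,\dots,z_m$, let $f$ be the fraction of sign choices with $m^{-1/2}\sum_j\pm z_j\in\mathcal C$. If $\varrho$ is the average of $m$ random signs, (F3) gives
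$$\frac{\mathbb Ef^2}{(\mathbb Ef)^2}\le\mathbb E\,e^{2t|\varrho|}\le2e^{2t^2/m}\le2e^{t/20}.$$
Thus $\mathcal B=\{f>0\}$ has measure at least $\frac12e^{-t/20}$.

Apply Step 1 to $\mathcal B$ with $\alpha=1/820$. By (2), $\sum_ji_j\le t/10+1\le t/6$. The target set of column $j$ has measure at least $e^{-2i_j-10}$. We reach it with fresh stream vectors as follows.

- If $i_j<10$, read until a vector lands in it. The expected cost is at most $e^{30}$.
- If $i_j\ge10$, use the claim with parameter $3i_j\le t/2$.

The total expected cost is at most $41e^{30}t+C_1t/2=C_1t$. The $m$ formulas form a point of $\mathcal B$, so some normalized signed sum of them lies in $\mathcal C$.

*Step 3: all columns.* Apply Step 1 to $\mathcal A$ with $\alpha=1$, and build each column by Step 2 with $t=2i_j+3$. By (2), the expected cost is at most $5C_1(\ell+k)$. Markov's inequality gives the lemma with $C_0=10C_1$. ∎

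For the next three lemmas, set
$$c_0=\frac1{10C_0},\qquad a_n=\Big\lfloor\frac{c_0n}{\log n}\Big\rfloor,\qquad\delta=n^{-3a_n}.$$
Let $a\le a_n$ and $k\le c_0n$. We consider a matrix $X\in\mathbb R^{a\times n}$, side information $\theta$, and an independent standard Gaussian $\Gamma\in\mathbb R^{n\times k}$. The letter $\lambda$ denotes an arbitrary probability law for $\theta$.

Fix a subspace $U\subset\mathbb R^a$.

- A *predictor* maps $(\theta,P_UX,\Gamma,X\Gamma)$ to a list of at most $n^{n/10}$ points of $\mathbb R^n$. It *hits* a unit vector $u\perp U$ if $X^\top u$ is within distance 1 of the list.
- A set is *$(U,u)$-thin* if it equals $\{(X,\theta):\Pr_\Gamma[\text{the predictor hits }u]\ge\delta\}$ for some predictor.
- A probability law of $(X,\theta)$ is *$U$-light* if every predictor hits each fixed unit vector $u\perp U$ with probability at most $2\delta$.

Different thin sets may rely on different rare values of $\Gamma$. Lemma 1 lets us simulate many of them from one matrix $XJ$.

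**Lemma 2 (Thin sets).** *Let $u_1,\dots,u_r$ be orthonormal, $r\ge1$, and let $U_i=\mathrm{span}(u_1,\dots,u_i)$. Let $\mathcal S_i$ be $(U_{i-1},u_i)$-thin. For any fixed $\theta_1,\dots,\theta_r$,*
$$\gamma\{X:(X,\theta_i)\in\mathcal S_i\text{ for all }i\}\le n^{-nr/50}.$$

*Proof.* Use Lemma 1 with $n_0=\lfloor n/2\rfloor$ and $\ell=\log(1/\delta)\le3c_0n$. Let $E_i$ be the event that the $i$-th predictor hits $u_i$ at $\Gamma=JO$ for some $O\in\mathcal M$.

Fix $X$ in the set under consideration. Then $\Pr_J[E_i]\ge1/2$ for every $i$. With probability at least $1/3$ over $J$, at least $r/4$ of these events occur.

Now fix $J$ and let $X$ be Gaussian. The event $E_i$ depends only on $(XJ,P_{U_i}X)$. Given $(XJ,P_{U_{i-1}}X)$, it confines $X^\top u_i$ to at most $2^{4n}n^{n/10}$ known unit balls. The component of $X^\top u_i$ orthogonal to the columns of $J$ is still standard Gaussian. By (F2), the conditional probability of $E_i$ is at most $n^{-n/11}$.

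A union bound over index sets and Fubini's theorem bound the measure by $3\cdot2^rn^{-nr/44}\le n^{-nr/50}$. ∎

**Lemma 3 (Light laws have smooth sketches).** *Let $(X,\theta)$ have a $U$-light law $\mu\le e^{n^2}\gamma\otimes\lambda$. There is a function $\eta(\theta,\Gamma)\ge0$ with $\mathbb E\eta\le e^{-\Omega(n)}$ such that, conditionally on $(\theta,\Gamma)$,*
$$\mathrm{TV}(X\Gamma,\;X\Gamma+\Delta)\le n^2\|\Delta\|+\eta(\theta,\Gamma)\qquad\text{for all }\Delta\text{ with }P_U\Delta=0 .$$

*Proof.* We may assume $U\ne\mathbb R^a$ and $\|\Delta\|\le1$. We shift one column at a time.

Fix a column $j$ and condition on $\mathcal G=(\theta,P_UX,\Gamma_{-j},X\Gamma_{-j})$, where $\Gamma_{-j}$ omits that column. Let $Q_1$ and $Q_2$ be orthonormal bases of $U^\perp$ and $\mathrm{col}(\Gamma_{-j})^\perp$. The undetermined part of $X$ is $H=Q_1^\top XQ_2$. Let $\nu$ be its conditional law.

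Given also $\Gamma_j$, the column $X\Gamma_j$ is a known vector plus $Q_1H\zeta$, where $\zeta=Q_2^\top\Gamma_j$. The vector $\zeta$ is standard Gaussian and independent of $(H,\mathcal G)$.

*Step 1: trimming.* Tile $\mathbb R^n$ by cubes of diameter 1. Take a $\frac1{24n}$-net of the unit sphere of $U^\perp$ with at most $n^{2a_n}$ points. We discard three events.

- $\|X\|>3n$. This has probability at most $e^{-n^2}$ by (F1).
- $\nu\not\le e^{2n^2}\gamma$. Let $f\le e^{n^2}$ be the density of $\mu$ and $\bar f$ its Gaussian average over $H$. Then $\nu$ has density $f/\bar f$, and $\Pr[\bar f<e^{-n^2}]\le e^{-n^2}$.
- For some net point $u$, the cube containing $X^\top u$ has conditional probability above $n^{-n/10}$. For each $u$, the centers of such cubes form a predictor. By lightness, this event has probability at most $2\delta n^{2a_n}=e^{-\Omega(n)}$.

Let $\nu'\le\nu$ be what remains. Call a pair $(H,H')$ *degenerate* if $\sigma_{\min}(H-H')\le1/4$. For such a pair, some net point $u$ has $\|(X-X')^\top u\|\le1/2$. A ball of radius $1/2$ meets at most $7^n$ cubes by (F2). Degenerate pairs therefore have $\nu'\otimes\nu'$-measure
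$$q\le n^{2a_n}7^nn^{-n/10}=e^{\mathcal O(n)}n^{-n/10}.$$

*Step 2: high frequencies.* Let $\pi_\zeta$ be the density of $H\zeta$ under $\nu'$, and put $I(\zeta)=\int_{\|\xi\|\ge n}|\hat\pi_\zeta(\xi)|^2d\xi$. Averaging over $\zeta$ gives
$$\mathbb E_\zeta I=\iint\int_{\|\xi\|\ge n}e^{-\|(H-H')^\top\xi\|^2/2}\,d\xi\,d\nu'(H)\,d\nu'(H').$$
For a nondegenerate pair, the inner integral is at most $(64\pi)^{a/2}e^{-n^2/64}$. For any pair, it is at most $(2\pi)^{a/2}D^{-1/2}$, where $D=\det\big((H-H')(H-H')^\top\big)$.

Under $\gamma\otimes\gamma$, the determinant $D$ is a product of independent variables $2\chi^2_m$ with $m\ge n/2$. Hence $\mathbb E_{\gamma\otimes\gamma}D^{-n/8}\le1$. Since $\nu'\otimes\nu'\le e^{4n^2}\gamma\otimes\gamma$, Hölder's inequality with exponent $n/4$ gives
$$\iint_{\text{degenerate}}D^{-1/2}\,d\nu'\,d\nu'\le e^{16n}q^{1-4/n}.$$
Consequently $\mathbb E_\zeta I\le e^{\mathcal O(n)}n^{-n/20}$.

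*Step 3: shifting.* Fix a Schwartz function $\psi$ on $\mathbb R$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. For a shift $z$ with $0<\|z\|\le1$, let
$$\pi^\flat(x)=\int\pi_\zeta(x-tz/\|z\|)\,n\psi(nt)\,dt .$$
Then $\|\pi^\flat(\cdot-z)-\pi^\flat\|_1\le n\|z\|\,\|\psi'\|_1$. By Plancherel's theorem, $\|\pi_\zeta-\pi^\flat\|_2\le I(\zeta)^{1/2}$.

Outside an event of probability $e^{-\Omega(n)}$, we have $\|\zeta\|\le n$. Then $\pi_\zeta$ and its translate are supported in a ball of radius $4n^2$ and dimension at most $a_n$. This ball has volume $e^{\mathcal O(n)}$. Cauchy–Schwarz on the ball yields
$$\|\pi_\zeta(\cdot-z)-\pi_\zeta\|_1\le\mathcal O(n\|z\|)+e^{\mathcal O(n)}I(\zeta)^{1/2}.$$
The last term does not depend on $z$ and has mean $e^{-\Omega(n)}$.

Finally, add the discarded mass, average conditionally on $(\theta,\Gamma)$, and sum over the $k$ columns. The first terms total $\mathcal O(n\sqrt k\,\|\Delta\|)\le n^2\|\Delta\|$. The other terms define $\eta$. ∎

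**Lemma 4 (Partition).** *Let $\mu\le\gamma\otimes\lambda$ be a measure, $U_0$ a subspace, and $r\ge\dim U_0$ an integer, called the cap. There is a finite rooted tree, with at most $e^n$ children per node, that has the following properties.*

1. *Each node carries a subspace, and the root carries $U_0$. An edge leaving a node with subspace $U$ carries a unit vector $u\perp U$ and a $(U,u)$-thin set. The child carries $U+\mathbb Ru$.*
2. *The space of pairs $(X,\theta)$ is partitioned into one piece per node. Each piece lies in all the thin sets on the path to its node.*
3. *Each piece is **full** (its subspace has dimension $r$), **small** (its mass is below $e^{-n^2}$), or **good** (the normalized restriction of $\mu$ satisfies the hypotheses of Lemma 3 with the node's subspace).*

*Proof.* Give the root the whole space. Consider a node that is not full, with subspace $U$ and current set $\mathcal R$. Repeat the following while $\mu(\mathcal R)\ge e^{-n^2}$ and the normalized restriction to $\mathcal R$ is not $U$-light.

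Choose a vector $u$ and a predictor with hit probability above $2\delta$. The associated thin set $\mathcal S$ has $\mu(\mathcal R\cap\mathcal S)\ge\delta\mu(\mathcal R)$. Move $\mathcal R\cap\mathcal S$ to a new child.

This creates at most $n^2/\delta+1\le e^n$ children. What remains is the node's piece, and it is small or good. Process the children in the same way. The depth is at most $a$. ∎

## B Proofs of Theorem 1 and Corollary 1

### B.1 Constructing the instance

Set
$$n=\lfloor d/2\rfloor,\quad n_1=\lfloor c_0n/2\rfloor,\quad p=a_{n_1},\quad\rho=\lfloor p/10\rfloor,\quad\epsilon=n^{-18}.$$
Choose $c$ small enough that
$$K\le p,\qquad C\le\rho\,n_1\log n_1/300.\tag{3}$$

Let $A\in\mathbb R^{n\times p}$ and $B\in\mathbb R^{(p-1)\times p}$ be independent standard Gaussian matrices. To draw a sample, take standard Gaussian row vectors $g\in\mathbb R^n$ and $w\in\mathbb R^{p-1}$, and put
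$$y=gA+\epsilon\,wB .$$
The last coordinate of $\frac14(g,y/\sqrt n)$ is the response $b$, and the others are the features. We pad to dimension $d$ with independent standard Gaussian features whose coefficients are zero. These can be treated as coins of the protocol.

Write $A=[A'\,|\,A_p]$ and $B=[B'\,|\,B_p]$, separating the last columns. Let $\beta=B'^{-1}B_p$ and $v=(\beta,-1)$. Then $Bv=0$, so $yv=gAv$. The response is therefore an exact linear function of the features, with
$$\mathbf x^*=(-Av/\sqrt n,\;\beta,\;0).$$
Before padding, the feature vector is
$$\frac14\,(g,w)\begin{pmatrix}I&0\\0&\epsilon B'/\sqrt n\end{pmatrix}\begin{pmatrix}I&A'/\sqrt n\\0&I\end{pmatrix}.$$

With probability $1-o(1)$, the following all hold:

- The singular values of $A/\sqrt n$ lie in $[\frac12,2]$.
- The singular values of $B'$ lie in $[1/n,n]$, by (F4).
- We have $\|v\|\le d/\sqrt5$, because $\ker B$ is a uniformly random line.

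On this event, the eigenvalues of $\Sigma$ lie in $[n^{-39}/144,\,1]$, Assumption 1 holds, and
$$\|\mathbf x^*\|\le\sqrt5\,\|v\|.\tag{4}$$

Give each visit exactly $p$ samples. Pad with one-bit messages so that there are exactly $C$ visits and at most $2C$ bits. Visit $t$ sees a standard Gaussian $G\in\mathbb R^{p\times n}$ and
$$Y=GA+\epsilon W_tB .$$
From now on, fix the coins of the protocol and matrices $W_t$ with $\|W_t\|\le n$. This bound holds for all $t$ with probability $1-o(1)$. All estimates below are uniform in these choices.

### B.2 Finding the recursion

We build an ideal process that records a *label* $h$. A label consists of the messages so far and, for each visit, a *right path* and a *left path* in trees from Lemma 4. It determines subspaces $V_h\subset\mathbb R^p$ and $L_h\subset\mathbb R^{p-1}$, which grow with time.

The right paths will have total length $\dim V_h\le\rho$. The left path attached to a message $\sigma$ will have length less than
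$$r(\sigma)=\big\lceil100|\sigma|/(n_1\log n_1)\big\rceil .$$
By (3), the left paths have total length at most $\rho$. This length will bound $\dim L_h$.

There are at most $16^C$ transcripts. Each edge of a path is specified by a visit, a side and a child index. At every stage, the number of labels is therefore at most
$$16^C(2Ce^n+1)^{2\rho}\le n^{n\rho/100}e^{4n\rho}\le e^{n^2/4}.\tag{5}$$

Call $P_{L_h}^\perp BP_{V_h}^\perp$ the *hidden part* of $B$, and let $\theta_h(B)=B-P_{L_h}^\perp BP_{V_h}^\perp$ be the rest. Let $\mathcal E$ be the operation that keeps $(A,h,\theta_h(B))$ and redraws the hidden part as a standard Gaussian. A law of $(A,B,h)$ is *admissible* if it has three properties.

- **(P1)** For each label, the law of $(A,B)$ restricted to that label, without normalization, is at most $\gamma\otimes\gamma$.
- **(P2)** The law is invariant under $\mathcal E$.
- **(P3)** For every edge on a right path of $h$, the pair $(A^\top,\theta_{h_0}(B))$ lies in the thin set of that edge. Here $h_0$ is the label at the start of the edge's visit.

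The prior law with the empty label and zero subspaces is admissible.

**Lemma 5 (One visit).** *Let $\mathbb Q_{t-1}$ be admissible. There is an admissible $\mathbb Q_t$ whose marginal on $(A,B,\text{transcript})$ is within $\mathcal O(n^{-3})$ in TV of the law obtained by running visit $t$ from $\mathbb Q_{t-1}$.*

*Proof.* Put $T=\epsilon W_tB$. By (P1), (5) and (F1), we have $\|T\|\le3n^{-16}$ except with probability $e^{-n^2}$.

*Step 1: exposing right directions.* For each label $h$, let $\theta=\theta_h(B)$. Apply Lemma 4 to the restricted law of $(A^\top,\theta)$, with $k=n_1+p$, starting subspace $V_h$ and cap $\rho$. Property (P1) gives the required domination.

Append the path of the realized piece to $h$, and call the result $h^+$. Let $V$ be the subspace of that piece and $P=P_V^\perp$. By (5), small pieces have total mass at most $e^{-n^2/2}$. By (P1), (P3), (5) and Lemma 2, full pieces have total mass at most
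$$n^{n\rho/100}\,e^{4n\rho}\,n^{-n\rho/50}\le e^{-n}.$$
The piece is a function of $(A,h,\theta)$. By (P2), $A$ and $B$ are independent given $(h^+,\theta)$.

*Step 2: representing the batch.* Draw independent standard Gaussians $\Gamma_1\in\mathbb R^{n\times n_1}$, $\Gamma_2\in\mathbb R^{n\times p}$ and $G_1\in\mathbb R^{p\times n_1}$. Let $\Gamma=[\Gamma_1\,|\,\Gamma_2]$ and $E=\Gamma_1(\Gamma_1^\top\Gamma_1)^{-1/2}$. Then
$$G=G_1E^\top+\Gamma_2^\top(I-EE^\top)$$
is standard Gaussian, and we use it for visit $t$. We have $GA=G_1A_1+A_2$, where $A_1=E^\top A$ and $A_2=\Gamma_2^\top(I-EE^\top)A$. Given $\Gamma$, the pair $(A_1,A_2)$ is equivalent to $A^\top\Gamma$, because
$$\Gamma_1^\top A=(\Gamma_1^\top\Gamma_1)^{1/2}A_1,\qquad\Gamma_2^\top A=A_2+\Gamma_2^\top EA_1.\tag{6}$$

Let $s_1=n^{-11}$ and $s_2=n^{-6}$. Draw a fresh standard Gaussian $Z_1\in\mathbb R^{n_1\times p}$. Draw a fresh standard Gaussian $Z_2$ in the space $\{Z\in\mathbb R^{p\times p}:ZP=Z\}$. Define
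$$\tilde A_1=A_1+s_1Z_1P,\qquad\tilde A_2=A_2+s_2Z_2,\qquad\Theta=(h^+,\theta,\Gamma,\tilde A_1,\tilde A_2).$$
Then $Y=G_1\tilde A_1+\t A_2+Y'$ with $\t A_2=\tilde A_2$, where
$$Y'=T-s_1G_1Z_1P-s_2Z_2.\tag{7}$$
The message $\sigma$ is thus a function of $(\Theta,G_1,Y')$. Below we choose a left path and a subspace $U\subset\mathbb R^p$, also as functions of $(\Theta,G_1,Y')$. Appending $\sigma$ and this path gives the new label $h'$, with
$$V_{h'}=V,\qquad L_{h'}=L_h+W_t^\top U .$$

Call the resulting law $\mathbb P_1$. Under $\mathbb P_1$, the matrix $A$ is independent of $(B,G_1)$ given $(\Theta,Z_1,Z_2)$. We may therefore generate $A$ last, from a fixed kernel applied to $(\Theta,Z_1,Z_2)$. The three laws below use this same kernel.

*Step 3: freeing the noise.* Define $\mathbb P_2$ by drawing $\Theta$ with the law of $(h^+,\theta,\Gamma,A_1,A_2)$ and then drawing $Z_1,Z_2$ afresh. Generate $B$ given $(h^+,\theta)$ as before, draw $G_1$ independently, and define $Y'$ by (7).

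By (6), adding $(s_1Z_1P,s_2Z_2)$ to $(A_1,A_2)$ shifts $A^\top\Gamma$ by a matrix $\Delta$. It satisfies $P_V\Delta=0$ and $\mathbb E\|\Delta\|\le s_2n+2s_1n^2$. Lemma 3 on the good pieces of Step 1 gives
$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le n^2(s_2n+2s_1n^2)+e^{-\Omega(n)}=\mathcal O(n^{-3}).$$

*Step 4: freeing the observation.* Define $\mathbb P_3$ by drawing $(\Theta,Z_1,B,G_1)$ as in $\mathbb P_2$. With a fresh standard Gaussian $Z_3$, set
$$Y'=TP_V+s_2Z_3P,\qquad s_2Z_2=TP-s_1G_1Z_1P-Y'P.\tag{8}$$
Equation (7) still holds. The only change is a shift in the conditional mean of $Z_2$. By (F1),
$$\mathrm{TV}(\mathbb P_2,\mathbb P_3)\le(3n^{-16}+s_1n^2)/s_2+e^{-n^2}=\mathcal O(n^{-3}).$$

*Step 5: exposing left directions.* Under $\mathbb P_3$, the variables $G_1$, $Z_1$ and $(\Theta,Y',B)$ are mutually independent. For each message $\sigma$, apply Lemma 4 in dimension $n_1$ to the law of $(G_1,(\Theta,Y'))$ restricted to that message. Use $k=p$, starting subspace $\{0\}$ and cap $r(\sigma)$.

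If the realized piece is full, record the empty path and $U=\{0\}$. Otherwise record its path and its subspace $U$. We use these same functions under all four laws.

By Lemma 2 and the definition of $r(\sigma)$, full pieces have total mass at most
$$\sum_\sigma\big(e^{n_1}n_1^{-n_1/50}\big)^{r(\sigma)}\le e^{-n_1}\sum_\sigma e^{-|\sigma|}\le3e^{-n_1}.$$
By (3), small pieces have total mass at most $2^{2C+2}e^{n_1p}e^{-n_1^2}\le e^{-n_1}$.

Define $\mathbb P_4$ as $\mathbb P_3$, but replace the second equation in (8) by
$$s_2Z_2=P_UTP-s_1G_1Z_1P-Y'P.\tag{9}$$
This amounts to shifting $G_1Z_1$ by $\Delta=P_U^\perp TP/s_1$.

Condition on $(\Theta,Y',B,\sigma,Z_1)$ and the piece. Then $\Delta$ is fixed and $P_U\Delta=0$. Conditioning on $B$ does not affect $G_1Z_1$, by the independence noted above. So Lemma 3 applies on good pieces, with $X=G_1$ and with $Z_1$ in the role of $\Gamma$. On the variables $(\Theta,Z_1,Z_2,B,h')$, and hence on $(A,B,h')$, we obtain
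$$\mathrm{TV}(\mathbb P_3,\mathbb P_4)\le n^2\cdot3n^{-16}/s_1+e^{-\Omega(n)}=\mathcal O(n^{-3}).$$

*Step 6: resampling.* Under $\mathbb P_4$, given $\Theta$, the old hidden part of $B$ is standard Gaussian. The rest of the construction consults $B$ twice.

1. It reads $BP_V$, and generates $Y'$, $\sigma$ and $U$.
2. It reads $P_UW_tB$, and generates $Z_2$ by (9) and then $A$.

Each query is chosen using only what is already known. The new hidden part therefore remains standard Gaussian given $(A,h',\theta_{h'}(B))$. In other words, the $\mathbb P_4$-law of $(A,B,h')$ is invariant under $\mathcal E$.

Let $\mathbb Q_t$ be the result of applying $\mathcal E$ to the $\mathbb P_1$-law of $(A,B,h')$. Since $\mathcal E$ does not increase TV, on these variables
$$\mathrm{TV}(\mathbb Q_t,\mathbb P_1)\le2\,\mathrm{TV}(\mathbb P_1,\mathbb P_4)=\mathcal O(n^{-3}).$$

It remains to check admissibility. Property (P2) holds by construction. Property (P1) holds because extending a label only reduces its measure, and resampling with fixed subspaces preserves $\gamma\otimes\gamma$. Property (P3) holds because $\mathcal E$ preserves $A$ and every earlier $\theta_{h_0}(B)$. ∎

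### B.3 Proof of Theorem 1

Apply Lemma 5 for $t=1,\dots,C$. Running a visit does not increase TV, and $C\le n^2$. The real law of $(A,B,\text{transcript})$ is therefore within $\mathcal O(1/n)$ of its law under $\mathbb Q_C$.

Let $\hat\beta$ be the block of $\hat{\mathbf x}$ that corresponds to $\beta$, and let $\hat v=(\hat\beta,-1)$. Consider the event
$$\mathcal F=\big\{\text{some unit vector }x\perp\hat v\text{ has }\|Bx\|^2\le1/(8p)\big\}.$$

*The event $\mathcal F$ has constant probability.* Work under $\mathbb Q_C$, and condition on $(h,\theta_h(B))$. This fixes $\hat v$. Let $L'=L_h+BV_h$, which is determined and has dimension at most $2\rho$. Condition also on $P_{L'}B$.

We have $P_{L'}^\perp BP_{V_h}=0$. By (P2), the block $P_{L'}^\perp BP_{V_h}^\perp$ is standard Gaussian. It has $m=p-1-\dim L'\ge p/2$ rows.

The known subspace $\{x\perp\hat v:P_{L'}Bx=0\}$ has dimension at least $m$. Fix an $m$-dimensional subspace $E_0$ of it. For $x\in E_0$,
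$$Bx=P_{L'}^\perp BP_{V_h}^\perp x .$$
If $P_{V_h}^\perp$ is not injective on $E_0$, then $\mathcal F$ holds. Otherwise, the Gaussian block restricted to $P_{V_h}^\perp E_0$ is an $m\times m$ standard Gaussian matrix. Since $\|P_{V_h}^\perp x\|\le\|x\|$, the event $\mathcal F$ holds whenever this matrix has $\sigma_{\min}\le1/(4\sqrt m)$. By (F4),
$$\Pr[\mathcal F]\ge1-e^{-9/32}-o(1)\ge0.24 .$$
The TV bound gives the same estimate under the real law.

*The event $\mathcal F$ rarely coincides with success.* Work under the real law. Suppose that $\mathcal F$ and (4) hold, and that $\|\hat{\mathbf x}-\mathbf x^*\|\le\frac14\|\mathbf x^*\|$. Then $\|\hat v-v\|\le\frac{\sqrt5}4\|v\|$. The vector $x$ from $\mathcal F$ satisfies
$$|\langle x,v\rangle|=|\langle x,v-\hat v\rangle|\le\tfrac{\sqrt5}4\|v\| .$$
Its component orthogonal to $\ker B=\mathbb Rv$ thus has squared norm at least $11/16$. It follows that $\lambda_{\min}(BB^\top)\le2/(11p)$. By (F5), this has probability at most $1/11$.

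Hence, with probability at least $0.24-1/11-o(1)>1/10$, the instance satisfies Assumption 1 and the protocol fails. The bound survives averaging over the coins and the matrices $W_t$. Some fixed instance satisfying Assumption 1 therefore has failure probability above $1/10$. ∎

### B.4 Proof of Corollary 1

Let $K_0=\lfloor cd/\log d\rfloor$. Merge each run of $\lfloor K_0/K\rfloor$ consecutive visits into one visit, which posts its final state. The result satisfies Assumption 2, with at most $K_0$ samples per visit and at most $2N/K_0+1$ visits. Theorem 1 forces
$$S\,(2N/K_0+1)>cd^2 .$$
Since $S\le cd^2/2$, we conclude that $N\ge cd^2K_0/(4S)=\Omega\big(d^3/(S\log d)\big)$. ∎
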